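# Kernel Regression with Random Sampling Times: A Short Proof of Asymptotic Normality under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the asymptotic normality theorem of Dalderop (2016) for time-varying kernel regression with point process sampling times. The theorem is reduced to a limit for a single sum, whose dependence is removed by one telescoping inequality, without large and small blocks. The theorem is false under its printed conditions, so we add three local moment bounds on which the original proof relies. If the mixing exponent $\beta$ is below four, we also require $nh_th_x^{\beta+1}=O(1)$, or alternatively the variance limits asserted in that proof. Examples show that none of these additions can simply be deleted. The rate, bias and limiting variance are unchanged.

*Keywords:* Kernel Regression, Point Processes, Strong Mixing, Local Stationarity
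*JEL Codes:* C14, C22

## 1 Introduction

High frequency prices arrive at random times, which cluster and may depend on the prices themselves. To estimate state-price densities from such data, Dalderop (2016) smooths in both time and a covariate. His Theorem 1 states that the estimator has the same normal limit as under independent Poisson sampling. It extends a result of Vogt (2012, Thm. 4.3) for equally spaced observations.

The original proof treats the denominator, the bias term and the noise term separately, with a variance calculation for each. The noise term is then cut into large and small blocks, as in Fan and Yao (2003). This requires tuning two block lengths, discarding the small blocks, decoupling the large ones, and recovering their variance. We know of no simpler proof in this setting. All our comments refer to the January 2016 text, as we have not consulted the later article, Dalderop (2020).

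This paper replaces the three terms by one sum, whose sign determines whether the estimator lies below a given level. We compare the characteristic function of this sum directly with that of independent summands. No separate law of large numbers is needed, and the variance of the dependent sum is never computed. The only results quoted are the Lindeberg–Feller theorem and the covariance inequality for bounded mixing variables.

Both devices have a history. Turning a ratio into a sign goes back to Fieller (1932), and is standard for monotone estimating equations (Huber, 1964). Avoiding blocks by telescoping over the past is due to Rio (1995). It was developed for triangular arrays and kernel density estimators by Coulon-Prieur and Doukhan (2000), Neumann and Paparoditis (2008), and El Machkouri (2011). Closest to our argument is Bardet et al. (2008, Lemma 3), whose sum of covariances is the middle term of our inequality (12). As there, characteristic functions spare us the Taylor expansions of the dependent sum. What we add is a tail bound and a truncation that handle random numbers of observations with only two moments.

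The printed conditions do not imply the theorem, so it cannot be proved literally as stated. We add three local moment bounds, (C10), each of which underlies a step of the original proof. When mixing is slow we also need the bandwidth bound (C11), or in its place the variance limits asserted in that proof.

Section 2 states the conditions and results. Section 3 shows by examples why the additions are needed, and Section 4 concludes. The proofs are in the Appendix.

## 2 Kernel regression with random sampling times

### 2.1 Model

For each $n$, let $(t_i,X_i,Y_i)$, $i\in\mathbb Z$, be observations numbered in time order, where the $t_i$ form a simple point process. We suppress the index $n$. Suppose that
$$Y_i=m(t_i,X_i)+\epsilon_i,\qquad E(\epsilon_i\mid t_i,X_i)=0,\qquad E(\epsilon_i^2\mid t_i,X_i)=\sigma^2(t_i,X_i).\tag{1}$$
Fix $t\in(0,1)$ and a point $x$ in a compact set $\mathcal X$. The letter $C$ denotes constants that do not depend on $n$.

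### 2.2 Estimator

The Nadaraya–Watson estimator is
$$\hat m=\frac{\sum_i w_iY_i}{\sum_i w_i},\qquad w_i=w(t_i,X_i),\qquad w(u,y)=K\Big(\frac{u-t}{h_t}\Big)K\Big(\frac{y-x}{h_x}\Big),$$
with $\hat m=0$ if all weights vanish. Write $a=\sqrt{nh_th_x}$, $R(K)=\int K^2$ and $\mu_2(K)=\int y^2K(y)\,dy$.

### 2.3 Sampling times

Conditions (C1)–(C9) are those of Dalderop (2016).

**(C1)** The mean intensity is $n\nu(u)$, where $\nu$ is twice differentiable, bounded, and bounded away from zero on $(0,1)$.

**(C2)** The covariance density satisfies $\mu_n(u,u+\tau/n)=n^2\gamma_u(\tau)$, where each $\gamma_u$ is continuous, has a finite integral, and is at most $C$.

Let $E_u$ denote expectation given an observation at $u$, and $E_{u,v}$ expectation given observations at $u$ and $v$. These are Palm expectations. By their definition and (C1)–(C2), nonnegative variables $F_i$ attached to the observations satisfy, for intervals $I,J\subset(0,1)$,
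$$E\sum_{t_i\in I}F_i=n\int_I E_u(F)\,\nu(u)\,du,\qquad E\sum_{\substack{t_i\in I,\ t_j\in J\\ i\ne j}}F_iF_j\le Cn^2\int_I\!\int_J E_{u,v}(FF')\,dv\,du.\tag{2}$$
Here $F$ and $F'$ are the values at $u$ and $v$.

### 2.4 Asymptotic normality

Let $\mathcal F_u^v$ be generated by the sampling times between $u$ and $v$, together with the most recent value of $(X,\epsilon)$ at each time in $[u,v]$. Let $\alpha(s)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $n$, $u$, $A\in\mathcal F_{-\infty}^u$ and $A'\in\mathcal F_{u+s/n}^\infty$.

**(C3)** $\int_0^\infty s^\lambda\alpha(s)^{\delta/(2+\delta)}ds<\infty$ for some $\delta>0$ and $\lambda>\delta/(2+\delta)$.

Since $\alpha$ is nonincreasing, $s^{\lambda+1}\alpha(s)^{\delta/(2+\delta)}$ is at most a constant times the integral over $[s/2,s]$. Hence
$$\alpha(s)=o(s^{-\beta}),\qquad\text{where}\quad \beta:=\frac{(\lambda+1)(2+\delta)}{\delta}>2+\frac2\delta.\tag{3}$$

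**(C4)** For every $u\in[0,1]$ there is a stationary sequence $X_i^*(u)$ with $|X_i-X_i^*(u)|\le(|t_i-u|+1/n)\,U_i(u)$, where $E(U_i(u)^\rho\mid t_i)\le C$ for some $\rho>0$.

As in the original proof, (C4) is understood to allow evaluation at $u=t_i$. Put $X_i^*=X_i^*(t_i)$, $U_i=U_i(t_i)$ and $r=\min(\rho,1)$, so that $|X_i-X_i^*|\le U_i/n$.

**(C5)** Given an observation at $u$, $X^*$ has a density $f(u,\cdot)$ that does not depend on $n$. The function $f$ is continuously differentiable, and is positive and bounded on $(0,1)\times\mathcal X$. The densities of $X_i$, of $\epsilon_i$ given $X_i$, and of $(\epsilon_i,\epsilon_j)$ given $(X_i,X_j)$ for $i\ne j$ are bounded.

**(C6)** $K$ is a symmetric, Lipschitz probability density that vanishes outside $[-1,1]$.

**(C7)** $m$ is Lipschitz and twice continuously differentiable, and $\sigma>0$ is continuously differentiable.

**(C8)** $E|\epsilon_i|^{2+\delta}<\infty$ for all $i$ and $n$.

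**(C9)** $h_t,h_x\to0$, $nh_th_x\to\infty$, $nh_t^5h_x=O(1)$, $nh_th_x^5=O(1)$ and $h_t(nh_x)^{1-2r}\to0$. Also $(nh_t)^{1-\varepsilon}h_x^{(\beta+1)/(\beta-1)}=O(1)$ for some $\varepsilon>0$.

The last exponent is the original one, rewritten in terms of $\beta$. To state the additions, define
$$H_i=1\{|X_i-x|\le h_x\},\qquad H_i^*=1\{|X_i^*-x|\le h_x\},\qquad Z_i=(1+|\epsilon_i|)H_i.$$

**(C10)** Uniformly over $u\neq v$ in a neighbourhood of $t$,
$$\text{(a) } E_uZ^{2+\delta}\le Ch_x,\qquad \text{(b) } E_{u,v}(ZZ')\le Ch_x^2,\qquad \text{(c) } E_u\{U^r(H+H^*)\}\le Ch_x.$$

**(C11)** $nh_th_x^{\beta+1}=O(1)$.

The original proof relies on the bounds in (C10), with kernel weights in place of indicators. It displays (a) in its part (iii). It tacitly uses (b) to bound the short lags by $Cm_nh_x$, and (c) to obtain the remainder in its equation (38). Bounds (a) and (b) are point process versions of condition (K3) in Vogt (2012).

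Condition (C11) follows from (C9) whenever $\beta\ge4$, which is the range in Vogt's theorem. This includes every $\delta\le1$, as well as exponential mixing. For $\beta<4$, (C11) is exactly the last requirement of (C9) with $\varepsilon=(\beta-2)/(\beta-1)$. As printed, that requirement is empty, since one may take $\varepsilon=1$.

**Theorem 1.** *Let (C1)–(C10) hold and, if $\beta<4$, also (C11). Then*
$$\sqrt{nh_th_x}\,\big(\hat m-m(t,x)-B\big)\xrightarrow{d}\mathrm N(0,V),\qquad V=\frac{R(K)^2\sigma^2(t,x)}{\nu(t)f(t,x)},\tag{4}$$
*where, with all derivatives evaluated at $(t,x)$,*
$$B=\mu_2(K)\Big\{h_t^2\big(\partial_tm\,\partial_t\log(\nu f)+\tfrac12\partial_t^2m\big)+h_x^2\big(\partial_xm\,\partial_x\log f+\tfrac12\partial_x^2m\big)\Big\}.$$

The original statement includes a remainder $o(h_t^2+h_x^2)$ in $B$, which is immaterial because $a(h_t^2+h_x^2)=O(1)$. Its formula for $V$ also repeats the factor $1/(nh_th_x)$ that the normalization has already removed.

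Condition (C11) is not needed whenever the variance calculations of the original proof are valid. Those calculations imply
$$a^{-2}\operatorname{Var}\sum_iw_i\{Y_i-m(t,x)\}\to\{\nu(t)f(t,x)\}^2V,\qquad a^{-4}\operatorname{Var}\sum_iw_i\to0.\tag{5}$$

**Proposition 1.** *If (C1)–(C10) and (5) hold, then so does (4).*

## 3 Why the additional conditions are needed

Each example satisfies (C1)–(C9) and all but one of (C10a), (C10b), (C10c) and (C11), yet (4) fails. We take $m=0$, $\sigma=1$, $\rho=1$ and $(t,x)=(1/2,0)$, so that $B=0$. The variables $G_i$ and $\zeta$ are independent standard normals, with density $\varphi$.

Unless stated otherwise, the times are Poisson with rate $n$, the $X_i=X_i^*$ are independent standard normals, $U_i=1$, $\epsilon_i=G_i$, and $h_t=h_x=n^{-1/6}$. The first three examples mix exponentially, and there we take $\delta=1/3$.

**Example 1** (without (C10a)). When $|X_i|\le h_x$, let $\epsilon_i=(G_i+\sqrt n\,R_i)/\sqrt2$. The $R_i$ are independent, equal $\pm1$ with probability $1/(2n)$ each, and are otherwise zero. Then (1) holds, and $E|\epsilon_i|^{2+\delta}$ is even bounded in $n$.

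The expected number of observations with $w_iR_i\ne0$ is $O(h_th_x)$. With probability tending to one, $\hat m$ is therefore computed from the errors $G_i/\sqrt2$. By Theorem 1 for these errors, the limit is $\mathrm N(0,V/2)$. □

**Example 2** (without (C10b)). Let each observation independently start a new run with probability $1/2$. The members of a run share one standard normal covariate and one $\zeta$, and have errors $(\zeta+G_i)/\sqrt2$. Given the times, runs and covariates, $a\hat m$ is centred normal with variance
$$a^2\Big(\sum_iw_i^2+\frac12\sum_{i\ne j\text{ in one run}}w_iw_j\Big)\Big/\Big(\sum_iw_i\Big)^2.$$
The runs are i.i.d. cycles whose sizes and durations have exponential tails. Observations $i$ and $i+d$ share a run with probability $2^{-d}$. By the law of large numbers the variance tends in probability to $V(1+\sum_{d\ge1}2^{-d})$, so the limit is $\mathrm N(0,2V)$. □

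**Example 3** (without (C10c)). Take $h_t=n^{-1/5}$, $h_x=n^{-1/2}$ and $X_i=X_i^*+3h_xH_i^*$. Condition (C4) holds with $U_i=1+3nh_xH_i^*$, whose mean is at most $4$. But no covariate lies in $[-h_x,h_x]$, so all weights vanish. □

**Example 4** (without (C11)). Take any $\delta,\lambda$ as in (C3) with $\beta<4$. Choose $\kappa\in(0,1/2)$ such that $\beta':=(4-3\kappa)/(1+3\kappa)>\beta$. We construct a stationary process and then divide its times by $n$.

Start with a unit rate Poisson background, carrying independent standard normal covariates and errors. For each $b\in\{1/2,1/4,\dots\}$, add independent bursts that begin at Poisson rate $b^5$. Such a burst lasts $J_b=b^{-1-3\kappa}$ and contains homogeneous Poisson points with expected number $b^{-2-\kappa}$. Its covariates are independent $\mathrm N(0,b^2)$, and its errors are $(\zeta+G_i)/\sqrt2$, with one $\zeta$ per burst. Then
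$$\nu f(y)=\varphi(y)+\sum_bb^{2-\kappa}\varphi(y/b),\qquad \gamma(\tau)=\sum_bb^{2+\kappa}(1-|\tau|/J_b)_+ .$$
Thus $f$ is continuously differentiable, and $\gamma$ is continuous, bounded and integrable. Pairs from a common burst contribute at most $\sum_bb^\kappa$ to the pair density of times and covariates, so (C10) holds.

Consider the process from time $s$ onwards. It is determined by the background points and bursts that begin after time $0$, unless an earlier burst is still active at $s/2$ or the background has no point in $(s/2,s)$. This gives (C3), since
$$\alpha(s)\le Ce^{-s/2}+C\sum_{J_b\ge s/2}b^5J_b=O(s^{-\beta'}).$$

For (C4) we use the freedom to choose which observation is numbered zero, a choice that does not affect $\hat m$. A stationary ergodic marked point process of finite intensity has a random point from which it is seen with its Palm law (Thorisson, 1996). Apply this to the times and covariates, and count from that point. The sequence $X_i$ is then stationary.

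Now let $n=b^{-6}$, so that $h_t=h_x=b$, $nh_t=b^{-5}$ and $a=b^{-2}$. With probability bounded away from zero, a burst of type $b$ falls where the time kernel is bounded below, and its weights sum to at least $b^{-2-\kappa}/C$. Also $\sum_iw_i=O_P(a^2)$. Given everything except the errors, $a\hat m$ is centred normal. With probability bounded away from zero, its standard deviation is therefore at least $b^{-\kappa}/C$. Hence $a\hat m$ is not tight. □

## 4 Conclusion

Under (C1)–(C11), asymptotic normality follows from two moment calculations, one truncation and one telescoping inequality. The sampling times may be endogenous, and their counts need only two moments. The threshold $\beta=4$, from which point on no extra bandwidth condition is needed, cannot be lowered under (C1)–(C10) as formulated here.

## Appendix

For complex variables write $\operatorname{Cov}(F,G)=E(FG)-EF\,EG$. If $F$ and $G$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then
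$$|\operatorname{Cov}(F,G)|\le C\alpha\|F\|_\infty\|G\|_\infty,\qquad |\operatorname{Cov}(F,G)|\le C\alpha^{1/2}\|F\|_\infty\|G\|_2,\tag{6}$$
with an absolute constant (Ibragimov, 1962; Davydov, 1968). Theorem 1 uses only the first inequality.

**Proof of Theorem 1.** Write $h=h_x$, $p(u,y)=\nu(u)f(u,y)$, $p_0=p(t,x)$ and $\omega^2=p_0^2V$, and let $n$ be large. Fix $z\in\mathbb R$ and define
$$c=m(t,x)+B+z/a,\qquad W_i=w_i(Y_i-c),\qquad S=a^{-1}\sum_iW_i.$$
It suffices to prove that
$$S\xrightarrow{d}\mathrm N(-zp_0,\omega^2).\tag{7}$$
Indeed, the events $\{\hat m\le c\}$ and $\{S\le0\}$ agree unless all weights vanish. In that case $S=0$, which by (7) has probability tending to zero. Hence $P(\hat m\le c)\to\Phi(zp_0/\omega)=\Phi(z/\sqrt V)$, with $\Phi$ the standard normal distribution function. This is (4).

*(i) Two moments.* By (1), $E\sum W_i$ and $E\sum W_i^2$ equal $E\sum g(t_i,X_i)$ for
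$$g=w\,(m-c)\qquad\text{and}\qquad g=w^2\{\sigma^2+(m-c)^2\},$$
respectively. Both functions are bounded by $C$, vanish where $w$ does, and are $C/h$-Lipschitz in $y$. Since $\min(1,s)\le s^r$,
$$|g(t_i,X_i)-g(t_i,X_i^*)|\le C(nh)^{-r}U_i^r(H_i+H_i^*)\,1\{|t_i-t|\le h_t\}.$$
By (2) and (C10c), the sum of these differences has mean $O(a^2(nh)^{-r})$. This is $o(a)$, because $a^2(nh)^{-2r}=h_t(nh)^{1-2r}\to0$. Thus (2) and (C5) give
$$E\sum_ig(t_i,X_i)=a^2\iint(gp)(t+h_tu,\,x+hy)\,du\,dy+o(a).$$

For the first choice of $g$, expand $m$ to second order and $p$ to first order. Terms that are odd in $u$ or $y$ integrate to zero, so the integral equals
$$p_0B+o(h_t^2+h^2)-(B+z/a)(p_0+o(1)).$$
For the second choice, the integral tends to $\omega^2$ by continuity. Since $a(h_t^2+h^2)=O(1)$,
$$ES\to-zp_0,\qquad a^{-2}E\sum_iW_i^2\to\omega^2.\tag{8}$$

*(ii) Cells.* Cover $[t-h_t,t+h_t]$ by $L\le Cnh_t$ consecutive disjoint intervals $I_k$ of length $1/n$. Note that $Lh\le Ca^2$. With sums running over the observations in $I_k$, put
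$$\xi_k=\sum_iW_i,\qquad A_k=\sum_iZ_i,\qquad Q_k=\sum_{i\ne j}Z_iZ_j.$$
We have $|W_i|\le CZ_i\le CZ_i^{2+\delta}$. Hence (2) and (C10a,b) give $EQ_k\le Ch^2$ and
$$E|\xi_k|\le Ch,\qquad E|\xi_j\xi_k|\le Ch^2\quad(j\ne k),\qquad E\xi_k^2=E\sum_{t_i\in I_k}W_i^2+O(h^2).\tag{9}$$

Since $A_k^2\le A_k\max_iZ_i+Q_k$, either $A_k\le2\max_iZ_i$ or $A_k^2\le2Q_k$. So for every $\tau>0$,
$$A_k^2\,1\{A_k>\tau\}\le2^{2+\delta}\tau^{-\delta}\sum_{t_i\in I_k}Z_i^{2+\delta}+2Q_k.$$
Taking expectations and using $|\xi_k|\le CA_k$ yields
$$E\big(\xi_k^2\,1\{|\xi_k|>\tau\}\big)\le C(h\tau^{-\delta}+h^2).\tag{10}$$

*(iii) Truncation.* First note that
$$D:=h\sum_{d\ge0}\min\{1,h^{-\beta}\alpha(d)\}^{1/2}\to0.$$
Indeed, for any fixed $\eta>0$ the terms with $d\le\eta/h$ contribute at most $\eta+h$. By (3), the others contribute $h^{1-\beta/2}\,o(h^{\beta/2-1})=o(1)$.

Choose $M\to\infty$ so slowly that $M^2D\to0$, and set $T=Mh^{1-\beta/2}$. Let $\xi_k'=\xi_k1\{|\xi_k|\le T\}$ and $\xi_k''=\xi_k-\xi_k'$, and split $S=S'+S''$ accordingly. As $\beta>2+2/\delta$, we have $T^{-\delta}\le h$. Therefore (10) gives
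$$E(\xi_k'')^2\le Ch^2,\qquad E|S''|\le\frac{CLh^2}{aT}\le\frac{Cah^{\beta/2}}{M}.\tag{11}$$
The last bound tends to zero by (C11), which for $\beta\ge4$ follows from (C9). In view of (8), it remains to show that $S'-ES'\xrightarrow{d}\mathrm N(0,\omega^2)$.

*(iv) Telescoping.* Fix $s\in\mathbb R$. Put $e_k=\exp(\mathrm is\xi_k'/a)$ and $P_k=e_1\cdots e_k$, with $P_0=1$. The identities
$$EP_k=EP_{k-1}\,Ee_k+\operatorname{Cov}(P_{k-1},e_k),\qquad P_{k-1}=1+\sum_{j<k}P_{j-1}(e_j-1)$$
give
$$\Big|EP_L-\prod_kEe_k\Big|\le\sum_k|\operatorname{Cov}(P_{k-1},e_k)|\le\sum_{j<k}\big|\operatorname{Cov}\big(P_{j-1}(e_j-1),\,e_k-1\big)\big|.\tag{12}$$
Here $|P_{j-1}|=1$ and $|e_k-1|\le|s\xi_k'|/a$. Each covariance on the right is thus at most $Ca^{-2}h^2$ by (9). It is also at most $Ca^{-2}T^2\alpha(k-j-1)$ by (6). So (12) is bounded by
$$Ca^{-2}LM^2h^2\sum_{d\ge0}\min\{1,h^{-\beta}\alpha(d)\}\le CM^2D\to0.$$

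We may therefore compute the limit law of $S'-ES'$ as if the $\xi_k'$ were independent. Their means are $O(h)$, and (8), (9) and (11) give $a^{-2}\sum_k\operatorname{Var}\xi_k'\to\omega^2$. By (10), for every $\eta>0$,
$$a^{-2}\sum_kE\big((\xi_k')^2\,1\{|\xi_k'|>\eta a\}\big)\le C\{(\eta a)^{-\delta}+h\}\to0.$$
The Lindeberg–Feller theorem now gives $S'-ES'\xrightarrow{d}\mathrm N(0,\omega^2)$, and (7) follows. □

**Proof of Proposition 1.** Condition (C11) was used only to discard $S''$, so it suffices to show that $\operatorname{Var}S''\to0$.

By (9) and $\xi_k'\xi_k''=0$, we have $|\operatorname{Cov}(\xi_j',\xi_k'')|\le Ch^2$ for all $j,k$. For $j\ne k$, (6) and (11) also bound this covariance by $CTh\,\alpha(|j-k|-1)^{1/2}$. Hence $|\operatorname{Cov}(S',S'')|\le C(h+MD)\to0$.

Since $aB=O(1)$, (5) gives $\operatorname{Var}S\to\omega^2$. Part (iv) and Fatou's lemma give $\liminf\operatorname{Var}S'\ge\omega^2$. Therefore
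$$0\le\operatorname{Var}S''=\operatorname{Var}S-\operatorname{Var}S'-2\operatorname{Cov}(S',S'')\le o(1).\qquad\square$$

## References

Bardet, J.-M., Doukhan, P., Lang, G., and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. *ESAIM: Probability and Statistics*, 12:154–172.

Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition. *Statistics & Probability Letters*, 47:61–68.

Dalderop, J. (2016). Nonparametric state-price density estimation using high frequency data. Working paper, University of Cambridge, January 20.

Dalderop, J. (2020). Nonparametric filtering of conditional state-price densities. *Journal of Econometrics*, 214:295–325.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696.

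El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Statistical Inference for Stochastic Processes*, 14:73–84.

Fan, J. and Yao, Q. (2003). *Nonlinear Time Series*. Springer.

Fieller, E. C. (1932). The distribution of the index in a normal bivariate population. *Biometrika*, 24:428–440.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35:73–101.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7:349–382.

Neumann, M. H. and Paparoditis, E. (2008). Goodness-of-fit tests for Markovian time series models: Central limit theory and bootstrap approximations. *Bernoulli*, 14:14–46.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics*, 1:35–61.

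Thorisson, H. (1996). Transforming random elements and shifting random fields. *The Annals of Probability*, 24:2057–2064.

Vogt, M. (2012). Nonparametric regression for locally stationary time series. *The Annals of Statistics*, 40:2601–2633.
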